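\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qad}{\mathbb{Q}_{ad}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qd}{q^\dagger}
\newcommand{\ud}{u^\dagger}

\title{Homogenization of a fractional, semilinear pointwise tracking problem with many noisy observations}
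\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider box-constrained pointwise tracking for a monotone semilinear equation with the spectral fractional Laplacian $(-\Delta)^s$, $s\in(0,1]$, in a bounded Lipschitz domain of $\R^n$. The desired values are those of an attainable state at $N$ independent, uniformly distributed points, corrupted by independent symmetric noise with three moments. For $4s\le n$, large $N$, and a small regularization parameter, we prove that the optimal states are described, in probability, by a deterministic distributed tracking problem. Its control cost is explicit and is generated by a stable law of index $n/(n-2s)$. The description holds for every source, up to a small relative error and a remainder which, for $4s<n\le 8$, has the minimax order $N^{-2s/(4s+n)}$. For $4s\le n$ we also compute the limit of the $L^2$ error in the control. As a consequence, pointwise tracking recovers the state at the minimax rate if and only if $4s>n$; in the plane, if and only if $s>1/2$.
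\end{abstract}

\noindent\textbf{Key words.} Optimal control, pointwise tracking, spectral fractional Laplacian, Dirac measures, stochastic homogenization, stable laws, minimax rates.

\smallskip
\noindent\textbf{MSC codes.} 35R11, 49J45, 49K20, 60G52, 62G08.

\section{Introduction}\label{sec:intro}

This paper determines how a pointwise tracking optimal control problem behaves when there are many observation points and the desired values are noisy measurements. Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, scaled so that $|\Omega|=1$, and let $(-\Delta)^s$, $s\in(0,1]$, be the spectral fractional Laplacian. For points $z_i\in\Omega$, values $y_i\in\R$, and $\alpha\ge0$, the problem is to minimize
\begin{equation}\label{eq:cost}
J(u,q)\coloneqq\frac1{2N}\sum_{i=1}^N|u(z_i)-y_i|^2+\frac\alpha2\|q\|^2_{L^2(\Omega)}
\end{equation}
subject to
\begin{equation}\label{eq:state}
(-\Delta)^su+\fa(\cdot,u)=f+q\ \text{ in }\Omega,
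\qquad
q\in\Qad\coloneqq\{v\in L^2(\Omega):a\le v\le b\text{ a.e.}\}.
\end{equation}
Here $a<b$ are real numbers, $f$ is bounded, and $\fa$ is nondecreasing and locally $C^{1,1}$ in $u$. The data are
\begin{equation}\label{eq:data}
y_i=\ud(z_i)+\xi_i ,
\end{equation}
where $\ud$ is the state of an unknown source $\qd\in\Qad$. The $z_i$ are independent and uniformly distributed, and the $\xi_i$ are independent, identically distributed, symmetric errors with a finite third moment; see Section~\ref{sub:assumptions}.

Ot\'arola and Salgado \cite{OS2} studied \eqref{eq:cost}--\eqref{eq:state} for fixed data, in a convex polygon, with $s\in(\frac12,1)$. Their restriction is the planar case of the condition $4s>n$, under which the Green function is square integrable. However, bounded controls have continuous states for every $s$, so the problem is meaningful without this condition. One may thus ask whether the threshold belongs to the problem or only to its $L^2$ analysis. We show that it belongs to the problem, and we identify what happens beyond it.

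The mechanism can be seen in the formal optimality system
\[
(-\Delta)^s\bar p+\partial_u\fa(\cdot,\bar u)\bar p=\frac1N\sum_{i=1}^N(\bar u(z_i)-y_i)\delta_{z_i},
\qquad
\bar q=\Pi_{[a,b]}(-\bar p/\alpha),
\]
where $\Pi_{[a,b]}$ is the projection onto $[a,b]$. If $4s\le n$, the random Dirac measures add to $\bar p$ a rapidly oscillating field. Its size is $\eps=N^{-2s/n}$ if $4s<n$, and $\eps=(N^{-1}\log N)^{1/2}$ if $4s=n$. The field has mean zero, but it passes through a nonlinear projection and so does not average out. We prove that, in effect, the projection formula is replaced by
\begin{equation}\label{eq:intro-proj}
\hat q=\E\,\Pi_{[a,b]}\big((\eps X-\hat p)/\alpha\big),
\end{equation}
where $X$ is an explicit symmetric stable random variable of index $n/(n-2s)$. Formula \eqref{eq:intro-proj} is the optimality condition of the deterministic \emph{effective problem}
\begin{equation}\label{eq:effective}
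\min\ \frac12\|u-\ud\|^2_{L^2(\Omega)}+\int_\Omega g_{\alpha,\eps}(q)\dd x\quad\text{subject to \eqref{eq:state}}.
\end{equation}
Its control cost is
\begin{equation}\label{eq:g}
g_{\alpha,\eps}(m)\coloneqq\inf\Big\{\E\Big[\frac\alpha2Y^2-\eps XY\Big]:\ a\le Y\le b,\ \E Y=m\Big\},\qquad m\in[a,b],
\end{equation}
where $Y$ ranges over Borel functions of $X$. Even for $\alpha=0$, this cost is strictly convex and has infinite slope at both bounds. Our results, all of which hold in probability, are the following.

\begin{enumerate}[1.,leftmargin=*]
\item \emph{Homogenization} (Theorem~\ref{thm:main}). Let $4s\le n$ and $\eta\in(0,1)$. For large $N$, with probability at least $1-\eta$, the globally optimal states $\bar u$ of \eqref{eq:cost}--\eqref{eq:data} and $\hat u$ of \eqref{eq:effective} satisfy
\[
\|\bar u-\hat u\|_{L^2(\Omega)}\le\eta\|\hat u-\ud\|_{L^2(\Omega)}+C_\eta\sqrt\varrho
\]
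simultaneously for all sources and all small $\alpha\ge0$. The remainder, defined in \eqref{eq:scales}, always satisfies $\varrho=o(\eps)$. If $4s<n\le8$, then $\sqrt\varrho$ is of order $N^{-2s/(4s+n)}$, which for Gaussian noise is the minimax rate for recovering $\ud$. In that case the effective problem accounts, to leading order, for all the error in excess of the unavoidable one.

\item \emph{The error in the control} (Theorem~\ref{thm:control}). Let $4s\le n$, fix the source, and let $\alpha\to0$ with $\alpha/\eps\to\gamma\in[0,\infty]$. For global solutions, $\|\bar q-\qd\|_{L^2(\Omega)}$ has an explicit limit. Unless $\qd$ is bang-bang, the limit vanishes only for $\gamma=\infty$.

\item \emph{Sharp rates} (Section~\ref{sub:rates}). With the best choice of $\alpha\in[0,1]$, the worst-case $L^2$ error of the globally optimal states has the exact order
\[
N^{-\frac{2s}{4s+n}}\ \ (4s>n),\qquad (N^{-1}\log N)^{\frac14}\ \ (4s=n),\qquad N^{-\frac sn}\ \ (4s<n);
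\]
the lower bound in the first case is for Gaussian noise. In the other two cases the lower bounds hold for all stationary points, and $\alpha$ may depend on the data and on the source. If $6s<n$ and $b>0$, the minimax rate is missed for \emph{every} source that equals $b$ on a ball. Smoothing the Dirac measures restores that rate for all $s$.
\end{enumerate}

Pointwise tracking with a fixed set of points has been analyzed for the Poisson equation in \cite{CGY,BDE,BMV}, for semilinear equations in \cite{AFO}, and for fractional diffusion in \cite{OS1,OS2}. Chen, Zhang, and Zou \cite{CZZ} derive stochastic error bounds for linear inverse source problems with many noisy point values, in a setting where point evaluation is bounded on the control space. In statistical terms, \eqref{eq:cost} defines a least squares estimator, and $4s\le n$ corresponds to the non-Donsker regime. Birg\'e and Massart \cite{BM} obtained general upper bounds in this regime and showed that least squares can be suboptimal. Natural suboptimal examples appear in \cite{KRG,KGGS}, and \cite{RB} proves a sharp dichotomy for convex and Lipschitz regression. The exponents in item 3 are those that this theory suggests. Kur, Putterman, and Rakhlin \cite{KPR} proved that, for convex classes and under mild assumptions, any suboptimality is due to bias.

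These works estimate the size of the error. Our main contribution is to identify the error itself, source by source, through the solution of an explicit PDE-constrained problem. We know of no earlier result of this kind in the non-Donsker regime, even for $\fa\equiv0$. Two ingredients are classical. Sums of power-law fields over random points have stable laws, as in Holtsmark's problem \cite{Cha,ST}. Also, averaging a maximizer over a random linear perturbation amounts to adding a convex penalty; see \cite{HS}. The step that connects them to \eqref{eq:cost} is a uniform law of large numbers for a dual functional, with a remainder of minimax size (Theorem~\ref{thm:lln}).

The paper proceeds as follows. Section~\ref{sec:notation} fixes notation and assumptions. Section~\ref{sec:dirac} studies the field generated by random Dirac measures, and Section~\ref{sec:semilinear} the state equation. The homogenization theorem is proved in Section~\ref{sec:control}. Section~\ref{sec:recovery} contains its consequences for recovering the source and the state.

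\section{Notation}\label{sec:notation}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\|\cdot\|\coloneqq\|\cdot\|_2$, and $(v,w)\coloneqq\int_\Omega vw\dd x$. The volume of the unit ball is $\omega_n$. Constants denoted by $C$ or hidden in $\lesssim$, $\gtrsim$, $\eqsim$ may depend on $\Omega$, $s$, $a$, $b$, $f$, $\fa$, and the law of the noise. They do not depend on $N$, on $\alpha$, or, unless we say otherwise, on $\qd$. Throughout, $N$ is large. A statement holds \emph{with probability at least $1-\eta$} if it holds on a measurable event of at least that probability.

\subsection{The spectral fractional Laplacian}

Let $(\lambda_j,\varphi_j)$ be the $L^2$-orthonormal Dirichlet eigenpairs of $-\Delta$ in $\Omega$. We set $Aw\coloneqq(-\Delta)^sw=\sum_j\lambda_j^s(w,\varphi_j)\varphi_j$, denote its domain in $L^2(\Omega)$ by $\mathbb H^{2s}(\Omega)$, and put $G\coloneqq A^{-1}$. Let $P_t\coloneqq e^{t\Delta}$ have kernel $K_t(x,y)$, and let $K^0_t(y)\coloneqq(4\pi t)^{-n/2}e^{-|y|^2/4t}$. Since $K_t^0(y)\lesssim|y|^{-n}$, the maximum principle gives
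\begin{equation}\label{eq:heat}
0\le K_t(x,y)\le K^0_t(x-y),\qquad K^0_t(x-y)-K_t(x,y)\lesssim\operatorname{dist}(x,\partial\Omega)^{-n}.
\end{equation}
Thus $P_t$ is a contraction in every $L^p$, and it maps $L^1$ to $L^2$ and $L^2$ to $L^\infty$ with norm $\lesssim t^{-n/4}$. Its $L^\infty$ norm decays exponentially as $t\to\infty$. Consequently $G=\Gamma(s)^{-1}\int_0^\infty t^{s-1}P_t\dd t$ maps $L^\infty(\Omega)$ boundedly into the bounded continuous functions on $\Omega$. For $T>0$,
\begin{equation}\label{eq:split}
(\mathrm{Id}-P_T)G=\frac1{\Gamma(s)}\int_0^Tt^{s-1}P_t\dd t-\frac1{\Gamma(s)}\int_T^\infty\big[(t-T)^{s-1}-t^{s-1}\big]P_t\dd t .
\end{equation}
Both weights are nonnegative and have integral at most $T^s/s$. This gives the first of the estimates
\begin{equation}\label{eq:interp}
\|w-P_Tw\|_p\lesssim T^s\|Aw\|_p\quad(p=2,\infty),\qquad
\|w\|_\infty\lesssim\|w\|^\theta\|Aw\|_\infty^{1-\theta},\qquad\theta\coloneqq\frac{4s}{4s+n}.
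\end{equation}
The second follows by minimizing $T^s\|Aw\|_\infty+T^{-n/4}\|w\|$ over $T$. For $2s<n$ we also use the Riesz kernel
\[
\cI(y)\coloneqq\frac1{\Gamma(s)}\int_0^\infty t^{s-1}K_t^0(y)\dd t=c_{n,s}|y|^{2s-n},\qquad c_{n,s}\coloneqq\frac{\Gamma(n/2-s)}{4^s\pi^{n/2}\Gamma(s)}.
\]

\subsection{Assumptions on $\fa$ and on the data}\label{sub:assumptions}

The following are in force in the whole paper.
\begin{enumerate}[label=(A.\arabic*)]
\item $\fa:\Omega\times\R\to\R$ is a Carath\'eodory function, $C^1$ in its second argument, and $f,\fa(\cdot,0)\in L^\infty(\Omega)$.
\item $\partial_u\fa\ge0$. On bounded sets of $u$, $\partial_u\fa(x,u)$ is bounded and Lipschitz in $u$, uniformly in $x$.
\item The variables $z_1,\xi_1,z_2,\xi_2,\dots$ are independent. Each $z_i$ is uniformly distributed in $\Omega$. Each $\xi_i$ is a copy of a symmetric variable $\xi$ with $\sigma^2\coloneqq\E\xi^2>0$ and $\E|\xi|^3<\infty$.
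\end{enumerate}

\subsection{Scales and the stable law}

The typical distance between observation points is $h\coloneqq N^{-1/n}$. We also set
\[
R\coloneqq N^{-1/(4s+n)},\qquad\tau\coloneqq R^{4s}=N^{-1}R^{-n}=N^{-4s/(4s+n)},\qquad P\coloneqq P_{R^2},
\]
and
\begin{equation}\label{eq:scales}
\eps\coloneqq\begin{cases}\tau,&4s>n,\\ (N^{-1}\log N)^{1/2},&4s=n,\\ N^{-2s/n},&4s<n,\end{cases}
\qquad\quad
\varrho\coloneqq\begin{cases}\tau\,(\log\log N)^{1/2},&4s=n,\\ \tau+R\eps,&4s<n.\end{cases}
\end{equation}
In all cases $\max\{h^{2s},\tau\}\le\eps\lesssim\sqrt\tau$. If $4s\le n$, then $N^{-1/2}\le\tau\le\varrho=o(\eps)$ and $R\eps\lesssim\varrho$. If $4s<n$, then $\varrho/\eps$ decays like a power of $N$, and $\varrho\le2\tau$ provided $n(2s-1)\le8s^2$. The last condition holds whenever $n\le8$ or $s\le\frac12$.

For $4s\le n$, let $\beta\coloneqq n/(n-2s)\in(1,2]$ and define the law of $X$ by
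\begin{equation}\label{eq:X}
\E e^{\mathrm{i}tX}=e^{-\kappa|t|^\beta},\qquad
\kappa\coloneqq\begin{dcases}\frac{\pi\,\omega_n\,c_{n,s}^\beta\,\E|\xi|^\beta}{2\Gamma(\beta)\sin(\pi\beta/2)},&4s<n,\\ \tfrac14\,\omega_n\,c_{n,s}^2\,\sigma^2,&4s=n.\end{dcases}
\end{equation}
For example, if $n=2$ and $s=\frac12$, then $X$ is Gaussian with variance $\sigma^2/(8\pi)$. The variable $X$ is integrable and has a positive, bounded, continuous density. If $\beta<2$, then $\Prob(X>t)\eqsim(1+t)^{-\beta}$ for $t\ge0$; see \cite[Chapter 1]{ST}.

\section{Fractional PDEs with random Dirac measures}\label{sec:dirac}

Define $\mu\coloneqq\frac1N\sum_{i\le N}\delta_{z_i}$ and $\nu\coloneqq\frac1N\sum_{i\le N}\xi_i\delta_{z_i}$, and write $\mu(v)$ and $\nu(v)$ for integrals with respect to these measures. For deterministic $v$,
\begin{equation}\label{eq:moments}
\E|\nu(v)|\lesssim\min\{\|v\|_1,\,N^{-1/2}\|v\|\}.
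\end{equation}
We are interested in the high frequencies of $G\nu$. Let $D$ be the symmetric kernel of $(\mathrm{Id}-P)G$ given by \eqref{eq:split}, and put
\[
V\coloneqq\frac1N\sum_{i=1}^N\xi_iD(\cdot,z_i)\in L^1(\Omega),\qquad P\nu\coloneqq\frac1N\sum_{i=1}^N\xi_iK_{R^2}(\cdot,z_i).
\]
If $Aw\in L^\infty(\Omega)$, then $w=Pw+(\mathrm{Id}-P)GAw$ at every point, and so
\begin{equation}\label{eq:nu}
\nu(w)=(P\nu,w)+(V,Aw).
\end{equation}
Write $D=D_0-D_1$ according to the two terms in \eqref{eq:split}. By \eqref{eq:heat},
\begin{equation}\label{eq:D}
\|D_0(x,\cdot)\|_1+\|D_1(x,\cdot)\|_1\lesssim R^{2s}=\sqrt\tau,\qquad0\le D_1\lesssim R^{2s-n}.
\end{equation}

\subsection{The oscillatory field}

\begin{lemma}[size of the field]\label{lem:size}
We have $\E\|P\nu\|^2+\E\big\|P|V|\big\|^2\lesssim\tau$ and $\sup_{x\in\Omega}\E|V(x)|\lesssim\eps$.
\end{lemma}
\begin{proof}
First, $\E\|P\nu\|^2\le\sigma^2N^{-1}\sup_z\|K_{R^2}(\cdot,z)\|^2\lesssim N^{-1}R^{-n}=\tau$. Next, $P|V|$ is bounded by the average of the independent functions $|\xi_i|\,P|D(\cdot,z_i)|$. By \eqref{eq:D}, each has mean bounded by $C\sqrt\tau$ and expected squared norm $\lesssim R^{-n}\tau$. Hence $\E\|P|V|\|^2\lesssim\tau+\tau^2$.

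We estimate $V(x)=\nu(D(x,\cdot))$ with \eqref{eq:moments}. By \eqref{eq:D}, $\|D_1(x,\cdot)\|^2\lesssim R^{4s-n}=N\tau^2$. The part of $D_0(x,\cdot)$ with $t<h^2$ has $L^1$ norm $\lesssim h^{2s}\le\eps$. By the semigroup property, the remaining part satisfies
\[
\Big\|\int_{h^2}^{R^2}t^{s-1}K_t(x,\cdot)\dd t\Big\|^2=\int_{h^2}^{R^2}\!\!\int_{h^2}^{R^2}(tt')^{s-1}K_{t+t'}(x,x)\dd t'\dd t\lesssim\int_{h^2}^{R^2}t^{2s-1-n/2}\dd t\lesssim N\eps^2
\]
in each of the three cases of \eqref{eq:scales}.
\end{proof}

For $4s\le n$, we now replace $V$ by a field with a short range of dependence. Let $\Omega_R\coloneqq\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>R\}$, so that $|\Omega\setminus\Omega_R|\lesssim R$. Put $\ell\coloneqq R$ if $4s<n$, and $\ell\coloneqq R(\log N)^{-1/n}$ if $4s=n$.

\begin{lemma}[local law]\label{lem:local}
Let $4s\le n$. On an enlarged probability space there is a random field $W$ on $\Omega_R$ such that, uniformly in $x\in\Omega_R$:
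\begin{enumerate}[(a)]
\item $\E|V(x)-W(x)|\lesssim\varrho$;
\item $|\E\psi(W(x))-\E\psi(\eps X)|\lesssim\tau$ for every $1$-Lipschitz $\psi:\R\to\R$;
\item the restrictions of $W$ to sets at mutual distance at least $2\ell$ are independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N'$ be an independent Poisson variable with mean $N$, and set
\[
W(x)\coloneqq\frac1N\sum_{i\le N'}\xi_i\,\cI(x-z_i)\,\mathbf 1_{\{|x-z_i|<\ell\}}.
\]
The pairs $(z_i,\xi_i)_{i\le N'}$ form a Poisson process. This gives (c), and also
\begin{equation}\label{eq:char}
\E e^{\mathrm itW(x)}=\exp\Big(-N\int_{|y|<\ell}\E\big[1-\cos(t\xi\cI(y)/N)\big]\dd y\Big).
\end{equation}

\emph{Step 1. Proof of (a).} Let $v(y)\coloneqq D(x,y)-\cI(x-y)\mathbf 1_{\{|x-y|<R\}}$. By \eqref{eq:heat},
\[
0\le\cI(x-y)-D_0(x,y)\lesssim R^{-n}\int_0^{R^2}t^{s-1}\dd t+\int_{R^2}^\infty t^{s-1-n/2}\dd t\lesssim R^{2s-n}.
\]
Moreover, $\cI(x-y)\lesssim R^{2s-n}$ for $|x-y|\ge R$. With \eqref{eq:D} we get $\|v\|_\infty\lesssim R^{2s-n}$ and $\|v\|_1\lesssim R^{2s}$. Hence $\|v\|^2\lesssim N\tau^2$ and $\E|\nu(v)|\lesssim\tau$. If $4s=n$, the integral of $\cI^2$ over $\ell\le|y|<R$ is a multiple of $\log\log N$, so removing this annulus costs $C\varrho$ by \eqref{eq:moments}. Finally, summing up to $N'$ instead of $N$ costs at most $CN^{-1}\E|N-N'|\lesssim N^{-1/2}\le\tau$.

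\emph{Step 2. Proof of (b) for $4s<n$.} Let $W'$ be independent of $W(x)$, with characteristic function given by \eqref{eq:char} with the integral taken over $|y|\ge R$. It is centered, with variance $\sigma^2N^{-1}\int_{|y|\ge R}\cI^2\dd y\lesssim\tau^2$. It thus suffices to show that $W(x)+W'$ has the law of $\eps X$. We rescale $y$ by $h$ and use $|\{\cI>r\}|=\omega_n(c_{n,s}/r)^\beta$. The exponent of the characteristic function of $W(x)+W'$ becomes
\[
-\int_{\R^n}\E\big[1-\cos(t\eps\xi\cI(y))\big]\dd y=-\omega_nc_{n,s}^\beta\,\E|t\eps\xi|^\beta\,\beta\int_0^\infty\frac{1-\cos r}{r^{1+\beta}}\dd r=-\kappa|t\eps|^\beta .
\]

\emph{Step 3. Proof of (b) for $4s=n$.} The points with $|x-z_i|<h$ contribute a term whose expected modulus is $\lesssim h^{2s}=\tau$. The other points give a centered Poisson integral. The second and third absolute moments of its L\'evy measure are
\[
m_2=\frac{\sigma^2}{N}\int_{h<|y|<\ell}\cI^2\dd y=\frac{\omega_nc_{n,s}^2\sigma^2}{N}\Big(\frac{\log N}2-\log\log N\Big),\qquad
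m_3\lesssim\frac1{N^{2}}\int_{|y|>h}\cI^3\dd y\lesssim N^{-3/2}.
\]
The Wasserstein distance from such an integral to the centered Gaussian law with variance $m_2$ is at most $m_3/m_2$ \cite[Corollary 3.4]{PSTU}, and $m_3/m_2\lesssim\tau$. The variable $\eps X$ is Gaussian with variance $2\kappa\eps^2$, and $|\sqrt{m_2}-\sqrt{2\kappa}\,\eps|\lesssim\tau$. This proves (b).
\end{proof}

\subsection{Uniform laws of large numbers}

We use the following combination of Gaussian symmetrization and the Sudakov--Fernique inequality \cite[Chapters 3, 4, and 6]{LT}. Let $\zeta_1,\dots,\zeta_m$ be independent, bounded, random continuous functions on a separable metric space, all vanishing at one fixed point. Suppose that, conditionally on the variables that determine them, $U$ is a centered continuous Gaussian process with $\sum_j|\zeta_j(t)-\zeta_j(t')|^2\le\E_U|U_t-U_{t'}|^2$. Then
\begin{equation}\label{eq:SF}
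\E\sup_t\Big|\sum_j\big(\zeta_j(t)-\E\zeta_j(t)\big)\Big|\lesssim\E\sup_tU_t .
\end{equation}

Let $\cF\coloneqq\{Gk:\|k\|_\infty\le M\}$, where the constant $M$ will be fixed in Section~\ref{sec:semilinear}. This set is convex, symmetric, and compact in $L^2(\Omega)$. By \eqref{eq:interp} it is also compact in the uniform norm. Define
\[
\cZ(r)\coloneqq\sup\Big\{\big|\mu(w^2)-\|w\|^2\big|+|(P\nu,w)|+(|V|,|w|):\ w\in\cF,\ \|w\|\le r\Big\}.
\]

\begin{lemma}[sampling error]\label{lem:Z}
For all $r>0$, $\E\cZ(r)\lesssim\sqrt\tau\,r+\tau$.
\end{lemma}
\begin{proof}
Let $w$ range over the set in the definition of $\cZ(r)$. By \eqref{eq:interp}, $\|w-Pw\|_\infty\lesssim\sqrt\tau$. In particular $|w|\le P|w|+C\sqrt\tau$, so that
\[
|(P\nu,w)|+(|V|,|w|)\le r\|P\nu\|+r\big\|P|V|\big\|+C\sqrt\tau\|V\|_1 .
\]
Lemma~\ref{lem:size} and $\eps\lesssim\sqrt\tau$ bound the expectation of the right-hand side as required.

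Let $Q\coloneqq\sup_w|\mu((Pw)^2)-\|Pw\|^2|$. We apply \eqref{eq:SF} to $\zeta_i(w)=N^{-1}(Pw)(z_i)^2$. As $\cF$ is uniformly bounded, we may take $U_w=C(P\nu',w)$, where $\nu'$ is defined like $\nu$ with independent standard Gaussian weights. Hence $\E Q\lesssim\sqrt\tau\,r$. Since $\mu((Pw)^2)\le r^2+Q$,
\[
\big|\mu(w^2)-\|w\|^2\big|\lesssim Q+\sqrt\tau\,(r^2+Q)^{1/2}+\tau\lesssim Q+\sqrt\tau\,r+\tau .\qedhere
\]
\end{proof}

We come to the central estimate. It concerns the conjugate of the constrained control cost and its average:
\begin{equation}\label{eq:Phi}
\Phi_\alpha(t)\coloneqq\max_{a\le m\le b}\Big(tm-\frac\alpha2m^2\Big),\qquad\widetilde\Phi_\alpha(t)\coloneqq\E\,\Phi_\alpha(t+\eps X).
\end{equation}
Both are convex in $t$, and Lipschitz in $(\alpha,t)$ with a constant that depends only on $a$ and $b$. For $p\in\mathbb H^{2s}(\Omega)$, set
\[
F_\alpha(p)\coloneqq\int_\Omega\big[\Phi_\alpha(V-p)-\widetilde\Phi_\alpha(-p)\big]\dd x,\quad
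\cH_\alpha(r)\coloneqq\sup_{\|Ap\|\le r}|F_\alpha(p)|,\quad
\cH(r)\coloneqq\sup_{0\le\alpha\le1}\cH_\alpha(r).
\]

\begin{theorem}[averaging of the dual cost]\label{thm:lln}
If $4s\le n$, then $\E\cH(r)\lesssim\sqrt\tau\,r+\varrho$ for all $r>0$.
\end{theorem}
\begin{proof}
The parameter $\alpha$ is fixed in the first three steps.

\emph{Step 1. Variances.} By \eqref{eq:D}, replacing one pair $(z_i,\xi_i)$ by an independent copy $(z_i',\xi_i')$ changes $V$ by at most $C\sqrt\tau(|\xi_i|+|\xi_i'|)/N$ in $L^1(\Omega)$. The same bound holds for the changes in $F_\alpha(0)$ and $\cH_\alpha(r)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance by half the sum of the expected squared changes. Thus
\begin{equation}\label{eq:ES}
\operatorname{Var}F_\alpha(0)+\operatorname{Var}\cH_\alpha(r)\lesssim\tau/N .
\end{equation}

\emph{Step 2. Localization.} Consider the centered process
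\[
F^W(p)\coloneqq\int_{\Omega_R}\big[\Phi_\alpha(W-Pp)-\E\Phi_\alpha(W-Pp)\big]\dd x .
\]
The integrand of $F_\alpha(p)$ is bounded by $C(|V|+\eps)$, and $\|p-Pp\|\lesssim\sqrt\tau\|Ap\|$ by \eqref{eq:interp}. Using also Lemma~\ref{lem:local}(b), we find
\[
|F_\alpha(p)-F^W(p)|\lesssim\sqrt\tau\|Ap\|+\mathcal R,\qquad
\mathcal R\coloneqq\tau+\int_{\Omega_R}|V-W|\dd x+\int_{\Omega\setminus\Omega_R}(|V|+\eps)\dd x .
\]
Lemmas~\ref{lem:size} and \ref{lem:local}(a) give $\E\mathcal R\lesssim\varrho$. As $\E F^W(0)=0$, we have $|\E F_\alpha(0)|\lesssim\varrho$. Then \eqref{eq:ES} yields $\E|F_\alpha(0)|\lesssim\varrho$, and hence $\E|F^W(0)|\lesssim\varrho$. Therefore
\begin{equation}\label{eq:H1}
\E\cH_\alpha(r)\lesssim\sqrt\tau\,r+\varrho+\E\sup_{\|Ap\|\le r}|F^W(p)-F^W(0)| .
\end{equation}

\emph{Step 3. Gaussian comparison.} Intersect $\Omega_R$ with a grid of cubes of side $2\ell$. Sort the resulting cells into $2^n$ families, so that the cells of each family are at mutual distance at least $2\ell$. Within one family, the functions
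\[
\zeta_T(p)\coloneqq\int_T\big[\Phi_\alpha(W-Pp)-\Phi_\alpha(W)\big]\dd x
\]
are independent by Lemma~\ref{lem:local}(c). They vanish at $p=0$ and satisfy $\sum_T|\zeta_T(p)-\zeta_T(p')|^2\lesssim\ell^n\|P(p-p')\|^2$. Thus \eqref{eq:SF} applies with $U_p=C\ell^{n/2}\sum_j\mathfrak g_j(Pp,\varphi_j)$, where the $\mathfrak g_j$ are independent standard Gaussian variables. By the Cauchy--Schwarz inequality,
\[
\E\sup_{\|Ap\|\le r}U_p\lesssim\ell^{n/2}r\Big(\sum_j\lambda_j^{-2s}e^{-2R^2\lambda_j}\Big)^{1/2}.
\]
The trace of $P_t$ is $\lesssim t^{-n/2}$ and decays exponentially. Hence
\[
\sum_j\lambda_j^{-2s}e^{-2R^2\lambda_j}=\frac1{\Gamma(2s)}\int_0^\infty t^{2s-1}\operatorname{tr}P_{t+2R^2}\dd t\lesssim1+\int_0^1\frac{t^{2s-1}\dd t}{(t+R^2)^{n/2}} .
\]
This is $\lesssim R^{4s-n}$ if $4s<n$, and $\lesssim\log N$ if $4s=n$. By the choice of $\ell$, both quantities equal $\ell^{-n}\tau$. The last term in \eqref{eq:H1} is therefore $\lesssim\sqrt\tau\,r$.

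\emph{Step 4. Uniformity in $\alpha$.} Take a $\tau$-net $\{\alpha_j\}$ of $[0,1]$ with $O(1/\tau)$ points. Since $\cH_\alpha(r)$ is Lipschitz in $\alpha$,
\[
\E\cH(r)\le C\tau+\max_j\E\cH_{\alpha_j}(r)+\Big(\sum_j\operatorname{Var}\cH_{\alpha_j}(r)\Big)^{1/2}.
\]
By \eqref{eq:ES}, the last term is $\lesssim N^{-1/2}\le\tau$.
\end{proof}

\begin{corollary}[bounds at all radii]\label{cor:peel}
There is $C_0$ such that, for every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
\begin{enumerate}[(a)]
\item $\cZ(r)\le\delta r^2$ for all $r\ge C_0\delta^{-2}\sqrt\tau$;
\item if $4s\le n$, then $\cZ(r)+\cH(r)\le\delta r^2$ for all $r\ge C_0\delta^{-2}\sqrt\varrho$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $r_j\coloneqq2^jC_0\delta^{-2}\sqrt\tau$ for $j\ge0$, with $C_0\ge1$. Markov's inequality and Lemma~\ref{lem:Z} give $\Prob(\cZ(r_{j+1})>\delta r_j^2)\lesssim2^{-j}\delta/C_0$. Sum over $j$ and use that $\cZ$ is nondecreasing. Part (b) follows in the same way, with Theorem~\ref{thm:lln}.
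\end{proof}

Note that these events do not involve $\qd$ or $\alpha$.

\section{The semilinear state equation}\label{sec:semilinear}

Let $c$ and $c'$ be measurable functions with values in a bounded interval $[0,\bar c]$. By subordination, $e^{-tA}$ is an average of heat operators, so $(A+\bar c)^{-1}$ preserves positivity. The series $(A+c)^{-1}=\sum_{j\ge0}[(A+\bar c)^{-1}(\bar c-c)]^j(A+\bar c)^{-1}$ converges in $L^2(\Omega)$, and it is dominated termwise by the series for $c=0$. This and the resolvent identity give
\begin{equation}\label{eq:resolvent}
|(A+c)^{-1}k|\le G|k|,\qquad\|(A+c')^{-1}k-(A+c)^{-1}k\|\lesssim\|c-c'\|_\infty\|(A+c)^{-1}k\| .
\end{equation}

\begin{proposition}[well-posedness]
For $q\in\Qad$, equation \eqref{eq:state} has a unique solution $\cS q\in\mathbb H^{2s}(\Omega)\cap L^\infty(\Omega)$, and $\|A\cS q\|_\infty\lesssim1$. In particular, $\cS q$ is continuous in $\Omega$.
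\end{proposition}
\begin{proof}
Let $\mathfrak m\coloneqq\|G(|f-\fa(\cdot,0)|+|a|+|b|)\|_\infty$, and truncate the second argument of $\fa$ at $\pm\mathfrak m$. The Browder--Minty theorem gives a weak solution $u$ of the truncated equation. It satisfies $(A+c)u=f+q-\fa(\cdot,0)$ with a bounded $c\ge0$, so $|u|\le\mathfrak m$ by \eqref{eq:resolvent}. Hence $u$ solves \eqref{eq:state}, and the equation bounds $Au$. Monotonicity gives uniqueness.
\end{proof}

We write
\[
\cS'(q)\coloneqq\big(A+\partial_u\fa(\cdot,\cS q)\big)^{-1},\qquad L\coloneqq A+\partial_u\fa(\cdot,\ud),\qquad\ud=\cS\qd .
\]
The operator $L$ is self-adjoint on $\mathbb H^{2s}(\Omega)$, and $\|p\|\lesssim\|Lp\|\eqsim\|Ap\|$. We now fix $M$ so large that $\cF$ contains $\cS q$, $\cS q-\cS q'$, and $\cS'(q)k$ whenever $q,q'\in\Qad$ and $\|k\|_\infty\le b-a$.

\begin{lemma}[linearization]\label{lem:lin}
Let $q,\qd\in\Qad$, $w\coloneqq\cS q-\ud$, and $k\in L^2(\Omega)$. Then $\|w\|\eqsim\|L^{-1}(q-\qd)\|$, and
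\[
\|w-L^{-1}(q-\qd)\|\lesssim\|w\|^{1+\theta},\qquad\|\cS'(q)k-L^{-1}k\|\lesssim\|w\|^\theta\|L^{-1}k\| .
\]
\end{lemma}
\begin{proof}
We have $w=(A+c)^{-1}(q-\qd)$ with $c\coloneqq\int_0^1\partial_u\fa(\cdot,\ud+tw)\dd t$. By (A.2) and \eqref{eq:interp}, both $c$ and $\partial_u\fa(\cdot,\cS q)$ differ from $\partial_u\fa(\cdot,\ud)$ by at most $C\|w\|_\infty\lesssim\|w\|^\theta\lesssim1$. All the claims follow from \eqref{eq:resolvent}.
\end{proof}

The source $\qd$ is arbitrary here, $L^{-1}$ is compact, and $L^2$ convergence in $\cF$ is uniform. The lemma thus has two further consequences. The map $\cS$ turns weak convergence in $\Qad$ into uniform convergence. Its directional derivative at $q$ in the direction $q'-q$, in the uniform norm, is $\cS'(q)(q'-q)$.

\section{The optimal control problem}\label{sec:control}

\subsection{Existence of solutions and a first error bound}

With $w=\cS q-\ud$, we define the reduced cost
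\begin{equation}\label{eq:reduced}
\cJ_\alpha(q)\coloneqq J(\cS q,q)-\frac1{2N}\sum_{i=1}^N\xi_i^2=\frac12\mu(w^2)-\nu(w)+\frac\alpha2\|q\|^2 .
\end{equation}
It is weakly lower semicontinuous on $\Qad$, so global solutions exist for every $s\in(0,1]$ and $\alpha\ge0$. Its directional derivative is
\[
\cJ_\alpha'(q)k=\mu(w\phi)-\nu(\phi)+\alpha(q,k),\qquad\phi=\cS'(q)k .
\]
We call $\bar q\in\Qad$ \emph{stationary} if $\cJ_\alpha'(\bar q)(q-\bar q)\ge0$ for all $q\in\Qad$. Every local solution is stationary. We always write $\bar u\coloneqq\cS\bar q$ and $\bar w\coloneqq\bar u-\ud$.

By the \emph{smoothed problem} we mean \eqref{eq:cost}--\eqref{eq:data} with $u(z_i)$ replaced by $(Pu)(z_i)$ in \eqref{eq:cost}, and with the same data $y_i$. It has global solutions for the same reason. The next result follows the usual argument for least squares \cite{vdG}.

\begin{proposition}[upper bounds]\label{pro:upper}
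Let $s\in(0,1]$ and $\eta\in(0,1)$. There is $C_\eta$ such that, with probability at least $1-\eta$, for all $\qd\in\Qad$ and $\alpha\ge0$:
\begin{enumerate}[(a)]
\item every global solution of \eqref{eq:cost}--\eqref{eq:data} satisfies $\|\bar u-\ud\|^2\le C_\eta\eps+C\alpha$;
\item every global solution of the smoothed problem satisfies $\|\bar u-\ud\|^2\le C_\eta\tau+C\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
Comparison with $\qd$ gives $\frac12\mu(\bar w^2)\le\nu(\bar w)+C\alpha$. By \eqref{eq:nu},
\[
\|\bar w\|^2\lesssim\cZ(\|\bar w\|)+\|V\|_1+\alpha .
\]
Corollary~\ref{cor:peel}(a) with a small $\delta$, together with Markov's inequality for $\|V\|_1$, proves (a).

For (b), let $v\coloneqq P\bar u-\ud$ and $v_0\coloneqq P\ud-\ud$. Comparison with $\qd$ now gives $\frac12\mu(v^2)\le\frac12\mu(v_0^2)+(P\nu,\bar w)+C\alpha$. Since $|v-\bar w|+|v_0|\lesssim\sqrt\tau$ by \eqref{eq:interp}, we obtain $\|\bar w\|^2\lesssim\cZ(\|\bar w\|)+\tau+\alpha$ and conclude as before.
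\end{proof}

\subsection{The effective problem}

In the rest of this section $4s\le n$. Let $\pi_\alpha(t)\coloneqq\Pi_{[a,b]}(t/\alpha)$ for $\alpha>0$. Let $\pi_0(t)\coloneqq a$ for $t\le0$, and $\pi_0(t)\coloneqq b$ for $t>0$. Then $\pi_\alpha(t)$ attains the maximum in \eqref{eq:Phi}, and it is the only maximizer unless $\alpha=t=0$. Define
\[
\Psi(t)=\Psi_{\alpha,\eps}(t)\coloneqq\E\,\pi_\alpha(t+\eps X)=\widetilde\Phi_\alpha'(t).
\]

\begin{lemma}[the effective cost]\label{lem:g}
Let $\alpha\ge0$, $\eps>0$, and let $g=g_{\alpha,\eps}$ be given by \eqref{eq:g}.
\begin{enumerate}[(a)]
\item $\Psi$ is a $C^1$ bijection from $\R$ onto $(a,b)$, and $0<\Psi'\lesssim1/\eps$.
\item $g$ is continuous and strictly convex on $[a,b]$, $|g|\lesssim\alpha+\eps$, and $g'=\Psi^{-1}$ in $(a,b)$.
\item $g(m)+\widetilde\Phi_\alpha(t)\ge tm$, with equality if and only if $m=\Psi(t)$. For this $m$, the only minimizer in \eqref{eq:g} is $Y=\pi_\alpha(t+\eps X)$.
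\end{enumerate}
\end{lemma}
\begin{proof}
The derivative $\Psi'$ is the convolution of the density of $\eps X$ with the positive measure $\mathrm d\pi_\alpha$, whose mass is $b-a$. This gives (a). For any $Y$ that is admissible in \eqref{eq:g},
\[
tm-\E\Big[\frac\alpha2Y^2-\eps XY\Big]=\E\Big[(t+\eps X)Y-\frac\alpha2Y^2\Big]\le\widetilde\Phi_\alpha(t),
\]
with equality exactly when $Y=\pi_\alpha(t+\eps X)$ almost surely. The function $g$ is convex because \eqref{eq:g} is a convex program, and we have just shown that $t\in\partial g(\Psi(t))$. As $\Psi^{-1}$ is continuous and strictly increasing, $g'=\Psi^{-1}$ and $g$ is strictly convex. Part (c) follows. The bound on $g$ is clear. If $\E Y$ tends to $a$ or $b$, then so does $Y$ in probability, so dominated convergence gives continuity at the endpoints.
\end{proof}

By the direct method, the effective problem \eqref{eq:effective} has a global solution $\hat q$. Write $\hat u\coloneqq\cS\hat q$, $\hat w\coloneqq\hat u-\ud$, and $\hat p\coloneqq\cS'(\hat q)\hat w$. Comparison with $\qd$, and variation along segments, give
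\begin{equation}\label{eq:hatVI}
\|\hat w\|^2\lesssim\alpha+\eps,\qquad(\hat p,q-\hat q)+\int_\Omega\big[g(q)-g(\hat q)\big]\dd x\ge0\quad\forall q\in\Qad .
\end{equation}
Taking $q=\Psi(-\hat p)$ and using Lemma~\ref{lem:g}(c), we find $\hat q=\Psi(-\hat p)$. This is \eqref{eq:intro-proj}.

\subsection{Two convex problems and their duals}

We pass from $\cJ_\alpha$ to the effective problem through two convex functionals on $\Qad$:
\begin{align*}
\cM(q)&\coloneqq\frac12\|L^{-1}(q-\qd)\|^2-(V,q-\qd)+\frac\alpha2\|q\|^2,\\
\widetilde\cM(q)&\coloneqq\frac12\|L^{-1}(q-\qd)\|^2+\int_\Omega g(q)\dd x .
\end{align*}

\begin{lemma}[convex model]\label{lem:model}
Let $q\in\Qad$ and $\|k\|_\infty\le b-a$. If $\|\cS q-\ud\|\le r$ and $\|L^{-1}k\|\le r$, then
\[
|\cJ_\alpha(q)-\cM(q)|+|\cJ_\alpha'(q)k-\cM'(q)k|\lesssim\cZ(Cr)+r^{2+\theta}.
\]
\end{lemma}
\begin{proof}
The functions $w=\cS q-\ud$ and $\phi=\cS'(q)k$ belong to $\cF$, and so do $(w\pm\phi)/2$. Their norms are at most $Cr$ by Lemma~\ref{lem:lin}. Polarization gives $|\mu(w\phi)-(w,\phi)|\le2\cZ(Cr)$, and Lemma~\ref{lem:lin} gives
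\[
\big|(w,\phi)-(L^{-1}(q-\qd),L^{-1}k)\big|\lesssim r^{2+\theta}.
\]
Since $|A\phi-k|\lesssim|\phi|$, identity \eqref{eq:nu} yields $|\nu(\phi)-(V,k)|\lesssim\cZ(Cr)$. This bounds the difference of the derivatives. For the values, repeat the argument with $w$ and $q-\qd$ in place of $\phi$ and $k$.
\end{proof}

The minimizer of $\cM$ oscillates with $V$, and it need not be close in $L^2(\Omega)$ to that of $\widetilde\cM$. We therefore compare the dual functionals, defined on $\mathbb H^{2s}(\Omega)$ by
\begin{align*}
\cD(p)&\coloneqq\frac12\|Lp\|^2+(p,\qd)+\int_\Omega\Phi_\alpha(V-p)\dd x,\\
\widetilde\cD(p)&\coloneqq\frac12\|Lp\|^2+(p,\qd)+\int_\Omega\widetilde\Phi_\alpha(-p)\dd x .
\end{align*}
Their difference is the process $F_\alpha$ of Theorem~\ref{thm:lln}.

\begin{lemma}[duality]\label{lem:dual}
The functional $\cM$ has a unique minimizer $q_*$ in $\Qad$. With $p_*\coloneqq L^{-2}(q_*-\qd)$,
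\begin{equation}\label{eq:dual}
\cD(p)\ge\cD(p_*)+\frac12\|L(p-p_*)\|^2\quad\forall p\in\mathbb H^{2s}(\Omega),\qquad\cM(q_*)=(V,\qd)-\cD(p_*).
\end{equation}
The functional $\widetilde\cD$ has a unique minimizer $\tilde p$. With
\begin{equation}\label{eq:tilde}
\tilde q\coloneqq\Psi(-\tilde p),\qquad\tilde w\coloneqq L\tilde p,
\end{equation}
we have $\tilde w=L^{-1}(\tilde q-\qd)$ and $\min_{\Qad}\widetilde\cM=\widetilde\cM(\tilde q)=-\widetilde\cD(\tilde p)$.
\end{lemma}
\begin{proof}
Since $V\in L^1(\Omega)$, $\cM$ is strictly convex and weakly-$*$ lower semicontinuous on $\Qad\subset L^\infty(\Omega)$. Its minimizer satisfies $(p_*-V+\alpha q_*,q-q_*)\ge0$ for all $q\in\Qad$. So $q_*(x)$ attains the maximum that defines $\Phi_\alpha(V-p_*)(x)$ almost everywhere. Therefore
\[
\Phi_\alpha(V-p)\ge(V-p)q_*-\frac\alpha2q_*^2,
\]
with equality for $p=p_*$. Insert this into $\cD$ and use $(p,q_*-\qd)=(Lp,Lp_*)$ to obtain \eqref{eq:dual}.

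The functional $\widetilde\cD$ is strongly convex and differentiable. Its Euler--Lagrange equation reads $(L\tilde p,Lv)=(\tilde q-\qd,v)$ for all $v\in\mathbb H^{2s}(\Omega)$, that is, $\tilde w=L^{-1}(\tilde q-\qd)$. For $q\in\Qad$, Lemma~\ref{lem:g}(c) gives
\[
\widetilde\cM(q)+\widetilde\cD(\tilde p)\ge\frac12\|L^{-1}(q-\qd)-\tilde w\|^2,
\]
with equality for $q=\tilde q$. This proves the last claim.
\end{proof}

The function $\tilde w$ is deterministic. It is the error in the state for the effective problem linearized at $\ud$.

\subsection{Homogenization}

\begin{theorem}[homogenization]\label{thm:main}
Assume (A.1)--(A.3) and $4s\le n$. For every $\eta\in(0,1)$ there are positive constants $C_\eta$, $N_\eta$, $r_\eta$, and $\alpha_\eta$ such that, for $N\ge N_\eta$, the following statements hold with probability at least $1-\eta$, simultaneously for all $\qd\in\Qad$.
\begin{enumerate}[(a)]
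\item For every $\alpha\in[0,1]$ and every stationary point $\bar q$ with $\|\bar u-\ud\|\le r_\eta$,
\begin{equation}\label{eq:main-a}
\|\bar u-\ud-\tilde w\|\le\eta\|\bar u-\ud\|+C_\eta\sqrt\varrho .
\end{equation}
\item For every $\alpha\in[0,\alpha_\eta]$, every global solution $\bar q$ of \eqref{eq:cost}--\eqref{eq:data}, and every global solution $\hat q$ of \eqref{eq:effective},
\begin{equation}\label{eq:main-b}
\|\bar u-\hat u\|\le\eta\|\hat u-\ud\|+C_\eta\sqrt\varrho .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta\le\eta/2$ be small; it will be fixed in terms of $\eta$. We work on the event of Corollary~\ref{cor:peel}(b). Let $\bar q$ be as in (a), and set
\[
r\coloneqq\max\{\|\bar w\|,\,C_0\delta^{-2}\sqrt\varrho\}.
\]
Choose $r_\eta$ and $N_\eta$ so that $r^\theta\le\delta$. For every fixed $C\ge1$ we then have
\begin{equation}\label{eq:small}
\cZ(Cr)+\cH(Cr)+r^{2+\theta}\lesssim\delta r^2 .
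\end{equation}

\emph{Step 1. From $\cJ_\alpha$ to $\cM$.} Let $d\coloneqq\|L^{-1}(q_*-\bar q)\|$, $t\coloneqq\min\{1,r/d\}$, and $k\coloneqq t(q_*-\bar q)$. The optimality of $q_*$ gives
\[
\cM'(\bar q)k\le\big(\cM'(\bar q)-\cM'(q_*)\big)k\le-td^2 .
\]
On the other hand, $\cJ_\alpha'(\bar q)k\ge0$. Lemma~\ref{lem:model} and \eqref{eq:small} thus show that $\min\{d^2,rd\}=td^2\lesssim\delta r^2$. For small $\delta$ this forces $d\lesssim\sqrt\delta\,r$. With Lemma~\ref{lem:lin},
\begin{equation}\label{eq:step1}
\|\bar w-Lp_*\|\le\|\bar w-L^{-1}(\bar q-\qd)\|+d\lesssim\sqrt\delta\,r .
\end{equation}

\emph{Step 2. From $\cD$ to $\widetilde\cD$.} Let $d'\coloneqq\|L(\tilde p-p_*)\|$, $t'\coloneqq\min\{1,r/d'\}$, and $p\coloneqq p_*+t'(\tilde p-p_*)$. By \eqref{eq:step1}, $\|Ap_*\|+\|Ap\|\le Cr$. Since $\widetilde\cD$ is convex and minimal at $\tilde p$, we have $\widetilde\cD(p)\le\widetilde\cD(p_*)$. Hence \eqref{eq:dual} and \eqref{eq:small} yield
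\[
\frac12\min\{d',r\}^2\le\cD(p)-\cD(p_*)\le F_\alpha(p)-F_\alpha(p_*)\le2\cH(Cr)\lesssim\delta r^2 .
\]
For small $\delta$ we deduce $d'\lesssim\sqrt\delta\,r$. Combining this with \eqref{eq:step1}, and fixing $\delta$ small enough, we arrive at
\begin{equation}\label{eq:step2}
\|\bar w-\tilde w\|\le\frac\eta3\|\bar w\|+C_0\delta^{-2}\sqrt\varrho .
\end{equation}
This proves (a).

\emph{Step 3. From $\widetilde\cM$ to the effective problem.} Let $e\coloneqq L^{-1}(\tilde q-\hat q)=\tilde w-L^{-1}(\hat q-\qd)$. We use, in this order, Lemma~\ref{lem:g}(c), the inequality in \eqref{eq:hatVI}, and Lemma~\ref{lem:lin}:
\begin{align*}
(\tilde w,e)=(\tilde p,\tilde q-\hat q)&\le\int_\Omega\big[g(\hat q)-g(\tilde q)\big]\dd x\le\big(\hat w,\cS'(\hat q)(\tilde q-\hat q)\big)\\
&\le(L^{-1}(\hat q-\qd),e)+C\|\hat w\|^{1+\theta}\|e\| .
\end{align*}
Thus $\|e\|\lesssim\|\hat w\|^{1+\theta}$. Another application of Lemma~\ref{lem:lin}, and \eqref{eq:hatVI}, give
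\[
\|\hat w-\tilde w\|\lesssim\|\hat w\|^{1+\theta}\lesssim(\alpha+\eps)^{\theta/2}\|\hat w\| .
\]
If $\alpha_\eta\le1$ is small and $N_\eta$ is large, then $\|\hat w-\tilde w\|\le\frac\eta3\|\hat w\|$.

\emph{Step 4. Conclusion.} Intersect our event with that of Proposition~\ref{pro:upper} for $\eta/2$. After decreasing $\alpha_\eta$ and increasing $N_\eta$, every global solution satisfies $\|\bar w\|\le r_\eta$, so \eqref{eq:step2} applies. With Step 3,
\[
\|\bar w-\hat w\|\le\frac\eta3\|\bar w-\hat w\|+\frac{2\eta}3\|\hat w\|+C_0\delta^{-2}\sqrt\varrho ,
\]
and \eqref{eq:main-b} follows.
\end{proof}

In particular, along any sequence of sources and parameters with $\alpha\to0$ and $\|\hat u-\ud\|/\sqrt\varrho\to\infty$, the ratio $\|\bar u-\ud\|/\|\hat u-\ud\|$ tends to $1$ in probability. The proof of Theorem~\ref{thm:lower} exhibits such sequences, including some with a fixed source.

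\section{Recovery of the source and of the state}\label{sec:recovery}

\subsection{The error in the control}

For $\gamma\in[0,\infty)$ and $m\in[a,b]$, let $Y_{\gamma,m}$ be the minimizer that defines $g_{\gamma,1}(m)$. For $a<m<b$ this is $\pi_\gamma(t+X)$, with $t$ chosen so that its mean is $m$. Set
\[
v_\gamma(m)\coloneqq\operatorname{Var}Y_{\gamma,m},\qquad v_\infty\coloneqq0 .
\]
Then $v_0(m)=(m-a)(b-m)$, and $v_\gamma(m)>0$ whenever $\gamma<\infty$ and $a<m<b$.

\begin{theorem}[limit of the control error]\label{thm:control}
Assume (A.1)--(A.3) and $4s\le n$, and fix $\qd\in\Qad$. Let $\alpha=\alpha_N\ge0$ be deterministic, with $\alpha\to0$ and $\alpha/\eps\to\gamma\in[0,\infty]$. Then, uniformly over the global solutions $\bar q$ of \eqref{eq:cost}--\eqref{eq:data},
\[
\|\bar q-\qd\|^2\longrightarrow\int_\Omega v_\gamma(\qd(x))\dd x\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
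We find the limit of the optimal values and differentiate it with respect to the parameter. For $\lambda\ge0$, define the concave functions
\[
\Lambda(\lambda)\coloneqq\int_\Omega g_{\lambda,1}(\qd)\dd x,\qquad\Lambda_N(\lambda)\coloneqq\eps^{-1}\min_{\Qad}\cJ_{\lambda\eps}.
\]

\emph{Step 1. The derivative of $\Lambda$.} Let $a<m<b$; the endpoints are trivial. Since $X$ has no atoms, $\Psi_{\lambda,1}(t)$ is jointly continuous on $[0,\infty)\times\R$. It is also strictly increasing in $t$. Hence $\Psi_{\lambda,1}^{-1}(m)$, and with it $v_\lambda(m)$, is continuous in $\lambda\in[0,\infty)$. Comparing $Y_{\lambda,m}$ with the constant $m$ gives $\lambda v_\lambda(m)\le2\E[XY_{\lambda,m}]\lesssim1$, so continuity holds at $\lambda=\infty$ too. The concave function $\lambda\mapsto g_{\lambda,1}(m)$ has the continuous supergradient $\frac12\E Y_{\lambda,m}^2$. Therefore
\begin{equation}\label{eq:Lambda}
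2\Lambda'(\lambda)=\|\qd\|^2+\int_\Omega v_\lambda(\qd)\dd x,\qquad0<\lambda<\infty .
\end{equation}

\emph{Step 2. $\Lambda_N(\lambda)\to\Lambda(\lambda)$ in probability.} In this step the regularization parameter is $\lambda\eps$, with $\lambda$ fixed. Comparison with $\qd$ in $\cM$ and $\widetilde\cM$ gives $\|Lp_*\|^2\lesssim\|V\|_1+\lambda\eps$ and $\|L\tilde p\|^2\lesssim(1+\lambda)\eps$. Given $\eta>0$, Lemma~\ref{lem:size} and Proposition~\ref{pro:upper} provide $K$ such that $\|Lp_*\|$, $\|L\tilde p\|$, and $\|\bar w\|$ are at most $r\coloneqq K\sqrt\eps$ with probability at least $1-\eta$. On this event, apply Lemma~\ref{lem:model} at $\bar q$ and $q_*$, and the definition of $\cH$ at $p_*$ and $\tilde p$. This gives
\[
|\min\cJ_{\lambda\eps}-\min\cM|+|\min\cD-\min\widetilde\cD|\lesssim\cZ(Cr)+\cH(Cr)+r^{2+\theta}.
\]
The expectation of the right-hand side is $o(\eps)$, by Lemma~\ref{lem:Z} and Theorem~\ref{thm:lln}. By \eqref{eq:moments}, we also have $\E|(V,\qd)|=\E|\nu((\mathrm{Id}-P)G\qd)|\lesssim N^{-1/2}=o(\eps)$. Lemma~\ref{lem:dual} now shows that $\Lambda_N(\lambda)-\eps^{-1}\widetilde\cM(\tilde q)\to0$ in probability. As $g_{\lambda\eps,\eps}=\eps g_{\lambda,1}$,
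\[
\int_\Omega g_{\lambda,1}(\tilde q)\dd x\le\eps^{-1}\widetilde\cM(\tilde q)\le\eps^{-1}\widetilde\cM(\qd)=\Lambda(\lambda).
\]
Finally, $\tilde w\to0$ implies $\tilde q\rightharpoonup\qd$. Weak lower semicontinuity completes this step.

\emph{Step 3. Conclusion.} We return to the parameter $\alpha$ of the statement. By Proposition~\ref{pro:upper} and Lemma~\ref{lem:lin}, $\|L^{-1}(\bar q-\qd)\|\to0$. Since $\Qad$ is bounded, $(\bar q-\qd,v)\to0$ for each $v\in L^2(\Omega)$. Here and below, limits are in probability and uniform over the global solutions. It thus suffices to prove that $\|\bar q\|^2\to\|\qd\|^2+\int_\Omega v_\gamma(\qd)\dd x$.

The number $\frac12\|\bar q\|^2$ is a supergradient of $\Lambda_N$ at $\alpha/\eps$. For $0<\lambda_1<\lambda_2$, it is therefore at least
\[
\frac{\Lambda_N(\lambda_2)-\Lambda_N(\lambda_1)}{\lambda_2-\lambda_1}
\]
if $\alpha/\eps\le\lambda_1$, and at most this quotient if $\alpha/\eps\ge\lambda_2$. Let $N\to\infty$, and then let $\lambda_1,\lambda_2\to\gamma$ from the appropriate side. Steps 1 and 2 give the required lower bound when $\gamma<\infty$, and the required upper bound when $\gamma>0$. For $\gamma=\infty$ the lower bound follows from $\|\bar q-\qd\|^2\ge0$. For $\gamma=0$ the upper bound follows by integrating $\bar q^2\le(a+b)\bar q-ab$.
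\end{proof}

Consider, for instance, the choice $\alpha=\tau$, which gives the optimal rate for the state when $4s>n$. If $4s\le n$, it corresponds to $\gamma=0$, and then $\int_\Omega(\bar q-a)(b-\bar q)\dd x\to0$. The optimal controls become bang-bang, however smooth the source is.

\subsection{Sharp rates for the state}\label{sub:rates}

\begin{theorem}[lower bounds]\label{thm:lower}
Assume (A.1)--(A.3). In each case below there is $c>0$, independent of $N$, such that the stated bound holds with probability tending to one, simultaneously for all $\alpha\in[0,1]$ and all stationary points.
\begin{enumerate}[(a)]
\item If $4s\le n$, there are deterministic sources $\qd=\qd_N\in\Qad$ for which $\|\bar u-\ud\|\ge c\sqrt\eps$.
\item If $4s<n$, there is a continuous source $\qd\in\Qad$, independent of $N$, for which $\|\bar u-\ud\|\ge cN^{-s/n}(\log N)^{-4}$.
\item If $6s<n$, $b>0$, and $\qd\in\Qad$ equals $b$ on a ball $B\subset\Omega$, then $\|\bar u-\ud\|\ge cN^{-s/(n-s)}$. Here $c$ depends on $B$.
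\end{enumerate}
In each case, the bound divided by $\sqrt\tau$ tends to infinity.
\end{theorem}
\begin{proof}
\emph{Step 1. Reduction to $\tilde w$.} Suppose that $\|\tilde w\|\ge e_N$ for all $\alpha\in[0,1]$, where $e_N\to0$ and $e_N/\sqrt\varrho\to\infty$. Fix $\eta\le\frac12$. On the event of Theorem~\ref{thm:main}, a stationary point satisfies either $\|\bar w\|>r_\eta$ or $\frac32\|\bar w\|\ge e_N-C_\eta\sqrt\varrho$. For large $N$, both imply $\|\bar w\|\ge e_N/2$. As $\eta$ is arbitrary, it suffices to bound $\|\tilde w\|$ from below.

\emph{Step 2. The control $\tilde q$ cannot follow fast oscillations.} Fix a nonzero $\vartheta\in C_0^\infty(\Omega)$ with $0\le\vartheta\le1$, and let $\chi_j(x)\coloneqq\vartheta(x)\cos(2^jx_1)$. Choose the integer $I$ so that $\omega\coloneqq2^I\eqsim\eps^{-1/(4s)}$, and put $\mathfrak e\coloneqq\|\tilde w\|/\sqrt\eps$. We claim that
\begin{equation}\label{eq:osc}
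|(\qd,\chi_I)|\lesssim\mathfrak e+\sqrt{\mathfrak e}+\omega^{-1}.
\end{equation}
First, $\|A\chi_I\|\le\|\chi_I\|^{1-s}\|\Delta\chi_I\|^s\lesssim\eps^{-1/2}$. Hence $|(\tilde q-\qd,\chi_I)|=|(\tilde w,L\chi_I)|\lesssim\mathfrak e$.

Next, let $p_1$ be the projection of $\tilde p$ onto the eigenfunctions with $\lambda_j\le\omega^2$. Since $\|A\tilde p\|\lesssim\sqrt\eps\,\mathfrak e$,
\[
\|\tilde p-p_1\|\lesssim\eps\,\mathfrak e,\qquad\|\Delta p_1\|\lesssim\omega^2\eps\,\mathfrak e .
\]
Let $q_1\coloneqq\Psi(-p_1)$. By Lemma~\ref{lem:g}(a), $\|\tilde q-q_1\|\lesssim\mathfrak e$. The function $q_1-\Psi(0)$ belongs to $H^1_0(\Omega)$ and is bounded by $b-a$, so
\[
\|\nabla q_1\|^2\lesssim\frac1\eps\int_\Omega\Psi'(-p_1)|\nabla p_1|^2\dd x=\frac1\eps\big(q_1-\Psi(0),\Delta p_1\big)\lesssim\omega^2\mathfrak e .
\]
An integration by parts in $x_1$ gives $|(q_1,\chi_I)|\lesssim\sqrt{\mathfrak e}+\omega^{-1}$. Adding the three estimates proves \eqref{eq:osc}.

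\emph{Step 3. Proof of (a) and (b).} For (a), take $\qd=\frac{a+b}2+\frac{b-a}2\chi_I$. Then $(\qd,\chi_I)\to\frac{b-a}4\|\vartheta\|^2$, and \eqref{eq:osc} gives $\mathfrak e\gtrsim1$. For (b), take
\[
\qd=\frac{a+b}2+\frac{b-a}4\sum_{j\ge1}j^{-2}\chi_j .
\]
Since $|2^j\pm2^I|\ge\omega/2$ for $j\ne I$, integration by parts shows that $(\qd,\chi_I)=\frac{b-a}8\|\vartheta\|^2I^{-2}+O(\omega^{-1})$. Hence $\mathfrak e\gtrsim I^{-4}\eqsim(\log N)^{-4}$. Step 1 applies in both cases, because $\varrho/\eps\to0$, and this ratio decays like a power of $N$ when $4s<n$.

\emph{Step 4. Proof of (c).} Take $\vartheta$ supported in $B$; constants may now depend on $B$. Then
\[
(b-\tilde q,\vartheta)=(\qd-\tilde q,\vartheta)=-(\tilde w,L\vartheta)\lesssim\|\tilde w\| .
\]
For $t<0$ and every $\alpha\ge0$, we have $\pi_\alpha(t)\le\max\{a,0\}<b$. By the tail estimate for $X$,
\[
b-\tilde q(x)\gtrsim\Prob\big(\eps X<-|\tilde p(x)|\big)\gtrsim\big(1+|\tilde p(x)|/\eps\big)^{-\beta}.
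\]
Jensen's inequality and $\|\tilde p\|\lesssim\|\tilde w\|$ now give $\|\tilde w\|\gtrsim(1+\|\tilde w\|/\eps)^{-\beta}$. Consequently,
\[
\|\tilde w\|\gtrsim\eps^{\beta/(1+\beta)}=N^{-s/(n-s)} .
\]
It remains to check that $\varrho=\tau+R\eps=o(N^{-2s/(n-s)})$. For $\tau$, this is equivalent to $6s<n$. For $R\eps$, it follows from
\[
\frac{2s}{n-s}-\frac{2s}n=\frac{2s^2}{n(n-s)}<\frac2{5n}<\frac1{4s+n},
\]
where we used $6s<n$ and $s\le1$. The last assertion of the theorem holds because $\tau\le\varrho$.
\end{proof}

To interpret these bounds, we record that $\sqrt\tau$ is the minimax rate. The argument is the classical one \cite{Sto,Tsy}; we only need to check that the competitors are attainable states.

\begin{proposition}[minimax rate]\label{pro:minimax}
Let $s\in(0,1]$ and let $\xi$ be Gaussian. There is $c>0$ such that, for large $N$, every estimator $\check u$ based on $(z_i,y_i)_{i\le N}$ satisfies
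\[
\sup_{\qd\in\Qad}\Prob\big(\|\check u-\ud\|^2\ge c\tau\big)\ge\frac12 .
\]
\end{proposition}
\begin{proof}
Take $m\eqsim R^{-n}$ disjoint balls $B_R(x_j)\subset\Omega$ and a nonzero $\vartheta\in C_0^\infty(B_1(0))$. For $\iota\in\{0,1\}^m$, let $w_\iota\coloneqq\delta R^{2s}\sum_j\iota_j\vartheta((\cdot-x_j)/R)$. For $s<1$, the formula $Aw=\frac s{\Gamma(1-s)}\int_0^\infty(w-P_tw)t^{-1-s}\dd t$ gives
\[
\|Aw_\iota\|_\infty\lesssim\|w_\iota\|_\infty^{1-s}\|\Delta w_\iota\|_\infty^s\lesssim\delta .
\]
For $s=1$ this bound is obvious. Let $u_0\coloneqq\cS(\frac{a+b}2)$. Then $u_0+w_\iota$ is the state of $\frac{a+b}2+Aw_\iota+\fa(\cdot,u_0+w_\iota)-\fa(\cdot,u_0)$, which lies in $\Qad$ for small $\delta$. The Kullback--Leibler divergences between the corresponding laws of the data are $\lesssim\delta^2N\tau\eqsim\delta^2m$. By the Varshamov--Gilbert lemma, at least $2^{m/8}$ of these states are at mutual squared distance $\gtrsim\delta^2\tau$. For small $\delta$, Fano's inequality gives the claim; see \cite[Lemma 2.9 and Theorem 2.5]{Tsy}.
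\end{proof}

\begin{corollary}[the threshold]
Assume (A.1)--(A.3) and let $s\in(0,1]$. There is a choice of $\alpha\in[0,1]$ for which the global solutions of \eqref{eq:cost}--\eqref{eq:data} satisfy
\[
\|\bar u-\ud\|=O\big(N^{-2s/(4s+n)}\big)\quad\text{in probability, uniformly in }\qd\in\Qad,
\]
if and only if $4s>n$. The global solutions of the smoothed problem with $0\le\alpha\le\tau$ satisfy this bound for every $s$. For Gaussian noise, no estimator has a better uniform rate.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{pro:upper}, Theorem~\ref{thm:lower}(a), and Proposition~\ref{pro:minimax}.
\end{proof}

For $n=2$ and $s<1$, the condition $4s>n$ is precisely the range $s\in(\frac12,1)$ of \cite{OS2}.

\end{document}
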